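# NestPoll: The Error-Runtime Trade-off of Decentralized Non-convex Optimization for Every Family of Subgraphs, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ workers minimize the average of their smooth non-convex losses, and can communicate only by activating subgraphs from a given family, each at a given cost in time. The subgraphs may be the matchings of MATCHA, cliques, broadcasts or directed links. For every such family we determine the best error attainable in a given runtime, within a factor $O(\log m)$ on either side. The result assumes bounded gradient noise and unrestricted dimension. It covers target accuracies below both the heterogeneity bound and a threshold of order $\sqrt{L\Delta/(m\log m)}$, where $L$ is the smoothness constant and $\Delta$ the initial gap. The trade-off is governed by a one-shot linear mean-estimation problem, which is a semidefinite program of possibly exponential size. Its primal solutions give an algorithm whose schedule is sampled before training. Its dual solutions give hard losses for all algorithms, including those with adaptive schedules and unlimited messages. As one application, we exhibit a tree on which MATCHA's matching decomposition slows every algorithm by a factor $\tilde\Omega(m^{1/4})$ relative to a union of two decompositions.

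## 1 Introduction

The links of a training network can rarely all be used at once. A worker may serve one peer at a time, transmissions may interfere, and some links may work in one direction only. MATCHA, due to Wang, Sahu, Yang, Joshi and Kar [1], addresses the first of these constraints. It splits the graph into matchings, charges one unit of time for each activation, and samples the matchings so that the expected graph has large algebraic connectivity $\lambda_2$.

**The Best Possible Error-Runtime Trade-off.** The aim of [1] is the best trade-off between error and wall-clock time, and its authors propose cliques and directed graphs as extensions. Their analysis is an upper bound for one method. It leaves open what the best trade-off is, and whether a schedule sampled in advance can attain it.

Later lower bounds concern other models. Round complexities are known for the worst network with a given diameter or given spectral parameters [2, 3, 4]. Near-optimal times are known for fixed networks with link latencies [5] or bandwidths [6]. There the links operate independently, and only the average loss is assumed smooth. The graph oracle model [8] gives lower bounds from the depth and size of a fixed dependency graph. Schedules under interference have been designed for particular methods [7]. *To our knowledge, no earlier result identifies the optimal trade-off for a given family of subgraphs.*

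**Main Contributions.** We use the smoothness, variance and heterogeneity assumptions of [1]. The target accuracy $\epsilon$ lies in the range (6) below, and lower bounds are in high dimension.

1. **A Characterization for Every Family of Subgraphs.** We define a number $Q$ from the time needed to estimate one mean. At runtime $QL\Delta/\epsilon^2$, the optimal root-mean-square gradient norm is between $\Omega(\epsilon/\log m)$ and $O(\epsilon\log m)$ (Theorems 1 and 2).

2. **Sampling in Advance Is Near-Optimal.** The upper bound uses a data-independent schedule and at most two vectors per message. The lower bound allows unlimited messages and a scheduler that knows the losses.

3. **Separate Budgets and Directed Links.** The same method is near-optimal when each subgraph has its own budget of expected activations. This includes per-link budgets on any strongly connected directed graph (Corollary 1).

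4. **Link Frequencies Do Not Determine the Runtime.** On an explicit tree, two families of matchings support the same link frequencies, yet their optimal runtimes differ by a factor $\tilde\Omega(m^{1/4})$ (Section 6).

**Connection to Variance Reduction and Oracle Lower Bounds.** Our update is a nested form of recursive variance reduction [9, 10], arranged dyadically as in [11]. Worst-case linear mean estimation by semidefinite programming was studied in [15] for a given sampling distribution. Our hard losses use a chain of gates with a weak signal at each worker, following the finite-sum construction of Peng, Tang and Jia [12], which builds on [13]. The device that switches off completed stages is adapted from [14]. Two steps are new. We choose the correlations between the workers' signals by duality, and we extract a mean estimator with a single root from any execution that advances along the chain.

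## 2 Problem Formulation and Preliminaries

There are $m\ge2$ workers, and worker $i$ has a loss $F_i$ on a Euclidean space. The objective is
$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F(0)-\inf F\le\Delta .$$
A *draw* is one evaluation of a stochastic gradient of $F_i$ by worker $i$. The constants $L$, $\sigma$ and $\zeta$ bound smoothness, noise and heterogeneity, as specified in Section 5. The *error* of an output $\hat x$ is $(\mathbb E\|\nabla F(\hat x)\|^2)^{1/2}$.

**Runtime Model.** A *system* is a finite list of *operations* $(\mathcal E_j,\mathcal C_j,\tau_j)$. When operation $j$ is executed, each worker in $\mathcal C_j$ first makes one draw at a point of its choice. Messages then travel simultaneously along the directed links in $\mathcal E_j$. This takes time $\tau_j>0$.

Operations run one after another, so actions that can run in parallel are listed as one operation. We assume that $\bigcup_j\mathcal E_j$ is strongly connected and that every worker belongs to some $\mathcal C_j$. The system of MATCHA has one operation of duration $1$ for each matching, and one operation in which all workers draw.

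**Algorithms.** A worker's query points, messages and output are measurable functions of a shared random seed, the operations executed so far, its own draws and the messages it has received. A scheduler chooses the operations, the stopping time and the worker that outputs $\hat x$. It may use any information, including the losses themselves.

**Notation.** For a target accuracy $\epsilon>0$, put
$$\Lambda=\lceil\log_2(4m)\rceil,\qquad H=2^\Lambda,\qquad K_0=\frac{L\Delta}{\epsilon^2},\qquad s=\frac\sigma\epsilon,\qquad z=\frac\zeta\epsilon .$$
Thus $\Lambda\ge3$ and $4m\le H<8m$. The letter $C$ denotes universal constants, and a tilde hides powers of $\log m$.

## 3 NestPoll: Proposed Subgraph Sampling Strategy

The method tracks the gradient by measuring its changes. Changes over short intervals are small, so they can be measured crudely and quickly. Changes over long intervals need more precision, but they are measured rarely.

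**Step 1: Forming Polls.** Fix a root worker $o$ and a finite sequence of operations. A draw in the sequence is *collected* if a message from $o$ can reach its worker before the draw, and the result can return to $o$ by the end. Let $n_i$ be the number of collected draws at worker $i$.

A *poll* is such a sequence together with weights $c\in\mathbb R^m$, where $\sum_ic_i=1$ and $c_i=0$ whenever $n_i=0$. Weights may be negative. Running the poll at $x$ gives the root
$$\hat g(x)=\sum_ic_i\cdot(\text{mean of the collected draws of worker }i\text{ at }x).$$
Each message needs to carry only $x$ and one partial sum. Indeed, for each worker and time from which the root is still reachable, fix one next move toward it, and add up the contributions along the resulting tree.

For vectors $a=(a_1,\dots,a_m)$, define
$$\operatorname{mse}(a)=\Big\|\sum_i\Big(c_i-\frac1m\Big)a_i\Big\|^2+s^2\sum_{i:\,n_i>0}\frac{c_i^2}{n_i}.\tag{1}$$

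**Step 2: Choosing Poll Distributions.** Call $a$ *$h$-admissible* if
$$\max_i\|a_i\|\le h\qquad\text{and}\qquad\frac1m\sum_i\|a_i\|^2\le z^2 .$$
A *random poll* is a finitely supported distribution on polls with a common root. It is *$h$-accurate* if $\mathbb E\operatorname{mse}(a)\le1$ for every $h$-admissible $a$.

Let $P_o(h)$ be the least $P$ for which some $h$-accurate random poll with root $o$ always has duration at most $P$. This is finite, since one can collect many draws from everyone. It is attained, since only finitely many durations lie below any bound. Define
$$Q=\min_o\ \max_{0\le j\le\Lambda}\frac{P_o(2^j)}{2^j},\qquad T_\epsilon=Q\,\frac{L\Delta}{\epsilon^2}.\tag{2}$$
Fix a minimizing root. For each $j$, fix a $2^j$-accurate random poll $\Pi_j$ of duration at most $2^jQ$.

**Step 3: Generating the Schedule and the Iterates.** Let $K=\lfloor K_0/(4\Lambda)\rfloor$, $\eta=1/(4\Lambda L)$ and $x_0=0$. For $k=0,\dots,K-1$, the root computes $g_k$ as follows and sets $x_{k+1}=x_k-\eta g_k$.

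- If $H$ divides $k$, it runs a fresh sample of the refresh poll of Lemma 1 and sets $g_k=\hat g(x_k)$.
- Otherwise, let $2^j$ be the largest power of two dividing $k$. The root takes a fresh sample from $\Pi_j$, runs that same poll at two points, and sets
$$g_k=g_{k-2^j}+\hat g(x_k)-\hat g(x_{k-2^j}).\tag{3}$$

The output is a uniformly random one of $x_0,\dots,x_{K-1}$. All polls can be sampled before training, and the root stores $O(\log m)$ vectors.

## 4 Further Optimizing the Polls

The first term of (1) is linear in the Gram matrix of $a$. By semidefinite duality, a random poll is $h$-accurate exactly when there are $y\in\mathbb R_+^m$ and $\rho\ge0$ with
$$\mathbb E\Big(c-\frac{\mathbf 1}m\Big)\Big(c-\frac{\mathbf 1}m\Big)^{\!\top}\preceq\operatorname{diag}(y)+\frac\rho mI,\tag{4}$$
$$h^2\sum_iy_i+z^2\rho+s^2\,\mathbb E\sum_i\frac{c_i^2}{n_i}\le1.\tag{5}$$
If $z=\infty$, take $\rho=0$ and drop its term. For $y=0$, the least $\rho$ in (4) is $\|\mathbb E(W-J)^\top(W-J)\|$, where $W=\mathbf 1c^\top$ and $J=\mathbf 1\mathbf 1^\top/m$. This is the analogue of the spectral norm in [1].

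By convexity, one weight vector $c_\omega$ for each sequence $\omega$ suffices. Let $p_\omega$ be the probability of $\omega$. In the variables $(p_\omega,p_\omega c_\omega)$, Schur complements turn (4) and (5) into a semidefinite program. It does not involve $L$, $\Delta$ or the dimension. It has one block for each sequence of duration at most $P$, so we make no claim of polynomial-time solvability.

The refresh step must estimate whole gradients, whose sizes are not controlled by smoothness.

**Lemma 1 (Refresh poll).** *There is a random poll with the chosen root and duration at most $\Lambda HQ$ such that $\mathbb E\operatorname{mse}(a)\le8\Lambda$ whenever $\frac1m\sum_i\|a_i\|^2\le z^2$.*

## 5 Error Convergence Analysis

An *instance* consists of losses and stochastic gradients with $F(0)-\inf F\le\Delta$ that satisfy the following assumptions.

**Assumption 1.** Every $\nabla F_i$ is $L$-Lipschitz.

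**Assumption 2.** Draws use independent randomness, and a draw of worker $i$ at $x$ has mean $\nabla F_i(x)$.

**Assumption 3.** Every draw has variance at most $\sigma^2$.

**Assumption 4.** For all $x$, $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$. The value $\zeta=\infty$ is allowed.

We consider accuracies in the range
$$\epsilon\le\zeta,\qquad\epsilon^2\le\frac{L\Delta}{32m\Lambda}.\tag{6}$$
If $\zeta>0$, this range contains every sufficiently small $\epsilon$. The proofs are in Appendices A and B.

**Theorem 1 (Convergence of NestPoll).** *For every system, every instance and every $\epsilon$ satisfying (6), NestPoll always stops within time $T_\epsilon$ and has error at most $9\Lambda\epsilon$.*

**Theorem 2 (Lower bound).** *There is a universal $c_0>0$ with the following property. For every system, all $L,\Delta,\sigma,\zeta$, and every $\epsilon$ satisfying (6), there is a dimension in which every algorithm with expected runtime at most $T_\epsilon$ on all instances has error at least $c_0\epsilon/\Lambda$ on some instance.*

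**Dependence on Separate Budgets.** The durations are arbitrary positive numbers, so they can also serve as prices. This turns the two theorems into a statement about all operations at once.

**Corollary 1 (One budget per subgraph).** *Assume (6). Suppose that in every dimension some algorithm has, on all instances, error below $c_0\epsilon/\Lambda$ and at most $b_j$ expected executions of each operation $j$. Then, for every $\delta>0$, a random mixture of NestPoll schedules has error at most $9\Lambda\epsilon$ and at most $b_j+\delta$ expected executions of each operation $j$.*

## 6 Results on Specific Topologies

In each system below, there is one operation of duration $\tau$ in which all workers draw. The other operations only communicate and have duration $1$.

**Proposition 1.**

*(a) Directed graphs. Suppose that one operation activates all links of a strongly connected directed graph, and that $\zeta=\infty$. Let $\bar\delta=m^{-2}\sum_{i,i'}\operatorname{dist}(i,i')$. Then*
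$$\max\Big\{\frac{\bar\delta}{2\Lambda+1},\ \tau,\ \frac{\tau\sigma^2}{m\epsilon^2}\Big\}\le Q\le16\bar\delta+\tau+\frac{2\tau\sigma^2}{m\epsilon^2}.$$

*(b) Matchings of a star. Suppose that each edge of a star is an operation, and that $\zeta\ge2\epsilon$. Then*
$$Q=\Theta\Big(\min\Big\{\frac\zeta\epsilon,\sqrt m\Big\}+\frac{\sqrt\tau\,\sigma}{\epsilon}+\tau+\frac{\tau\sigma^2}{m\epsilon^2}\Big).$$

*(c) One decomposition versus two. Join $r\ge4$ hubs by a balanced binary tree and attach $r$ leaves to each hub, so that $m=r^2+r$. Let $\sigma=0$, $\zeta=\infty$ and $\tau=1$. Every decomposition of the edges into at most $2r$ matchings has $Q\ge\sqrt r/48$. There is a family of $2r+3$ matchings, the union of two decompositions, with $Q=O(\log m)$.*

**Consistency with Previous Results.** Part (a) has the linear speedup term of [2], with the average distance of the given directed graph in place of a worst-case diameter. For $\sigma=0$, $\zeta=\infty$ and $\tau\le1$, part (b) gives the rate $\sqrt m\,L\Delta/\epsilon^2$ known for finite sums [9, 12], up to logarithms. Here that rate persists however cheap local computation is.

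**Effect of the Matching Decomposition.** The decomposition used in [1] has at most one more matching than the maximal degree. In part (c) this is at most $r+4\le2r$. By Theorem 2, every algorithm restricted to it needs time $\tilde\Omega(m^{1/4}L\Delta/\epsilon^2)$ to reach a sufficiently small error $\epsilon$. With two decompositions, time $\tilde O(L\Delta/\epsilon^2)$ suffices.

The union and either of its two decompositions can activate all leaf links at the same uniform rate. The gap is therefore invisible to the expected Laplacian, and hence to $\lambda_2$ and to every cut. It comes from which links are active together.

## 7 Concluding Remarks

In the range (6), the error-runtime trade-off of any family of subgraphs reduces, up to logarithmic factors, to the cost of estimating one mean. Sampling the schedule in advance, as proposed in [1], loses only these factors. Committing to a single decomposition can lose a polynomial factor. Our results do not cover the nearly homogeneous regime $\zeta<\epsilon$, compression, or messages that stay in transit across operations. It remains open to remove the logarithms, and to determine for which families $Q$ can be approximated efficiently.

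## Appendix A: Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

If $z\le4\sqrt m$, the hypothesis gives $\|a_i\|\le\sqrt m\,z\le H$, so $\Pi_\Lambda$ suffices.

Otherwise, fix $i$ and take $\|a_i\|=4m$, with all other vectors zero. This family is $H$-admissible. By Markov's inequality, with probability at least $1/2$ a sample of $\Pi_\Lambda$ satisfies
$$16m^2(c_i-1/m)^2+s^2\sum_lc_l^2/n_l\le2 .$$
Call such a poll *good for $i$*. It has $c_i\ge1/(2m)$, and its noise term is at most $2$.

Since $m2^{-\Lambda}<1$, some list of at most $\Lambda$ polls, each good for some worker, contains a good poll for every worker. Concatenate these polls and use the weights $1/m$. The first term of (1) vanishes. The contribution of worker $i$ to the second term is at most four times its contribution in a poll good for $i$. The total is therefore at most $8\Lambda$. ∎

### A.2 Proof of Theorem 1

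**Runtime.** By (6), $K\ge H$ and $K\ge K_0/(8\Lambda)$. There are at most $2K/H$ refreshes, which take total time at most $2\Lambda KQ$. For each $j<\Lambda$, at most $K/2^j$ iterations use $\Pi_j$, and each takes time at most $2^{j+1}Q$. The runtime is thus at most $4\Lambda KQ\le T_\epsilon$.

**Error of one poll.** At a refresh, let $e_k=g_k-\nabla F(x_k)$. Since the weights sum to one, Lemma 1 applied to $a_i=(\nabla F_i(x_k)-\nabla F(x_k))/\epsilon$ gives $\mathbb E\|e_k\|^2\le8\Lambda\epsilon^2$.

At an iteration that uses $\Pi_j$, write $x=x_k$ and $x'=x_{k-2^j}$. Let $e_k$ be the error of $\hat g(x)-\hat g(x')$ as an estimate of $\nabla F(x)-\nabla F(x')$. Put
$$a_i=\nabla F_i(x)-\nabla F_i(x')-\nabla F(x)+\nabla F(x'),\qquad\lambda=2\max\{2^{-j}L\|x-x'\|,\ \epsilon\}.$$
By Assumptions 1 and 4, $a/\lambda$ is $2^j$-admissible. Also $2\sigma^2\le\lambda^2s^2$. Conditionally on the earlier iterations,
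$$\mathbb E\|e_k\|^2\le\lambda^2\,\mathbb E\operatorname{mse}(a/\lambda)\le\lambda^2\le4\epsilon^2+4L^2\eta^2\,2^{-j}\sum_{l=k-2^j}^{k-1}\|g_l\|^2.\tag{7}$$

**Accumulated error.** Unrolling (3) writes $g_k-\nabla F(x_k)$ as one refresh error plus at most one error for each $j<\Lambda$. An error made with $\Pi_j$ appears in at most $2^j$ of these sums. For fixed $j$, the ranges of summation in (7) are disjoint. By Cauchy–Schwarz and $\Lambda+1\le4\Lambda/3$,
$$\sum_{k<K}\mathbb E\|g_k-\nabla F(x_k)\|^2\le(\Lambda+1)\Big(12\Lambda\epsilon^2K+4\Lambda L^2\eta^2\sum_{k<K}\mathbb E\|g_k\|^2\Big)\le16\Lambda^2\epsilon^2K+\frac13\sum_{k<K}\mathbb E\|g_k\|^2 .$$

**Descent.** Smoothness gives
$$F(x_{k+1})\le F(x_k)-\frac\eta2\|\nabla F(x_k)\|^2-\frac\eta2(1-\eta L)\|g_k\|^2+\frac\eta2\|g_k-\nabla F(x_k)\|^2 .$$
Sum over $k$ and use $1-\eta L\ge1/3$ to obtain
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2\le\frac{2\Delta}{\eta K}+16\Lambda^2\epsilon^2\le80\Lambda^2\epsilon^2.\qquad∎$$

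## Appendix B: Proofs of Theorem 2 and Corollary 1

We first define a deterministic game in which the workers open a chain of locks. Lemma 2 shows that a chain that is slow to open yields a hard instance. Lemmas 3 to 5 construct slow chains.

### B.1 Preliminaries

**Locks.** A *lock* consists of vectors $v_1,\dots,v_m$ whose average $u$ is a unit vector. It is *$h$-bounded* if
$$\max_i\|v_i-u\|\le32h,\qquad\frac1m\sum_i\|v_i-u\|^2\le36z^2 .$$
Consider a set of draws, $n_i$ of them made by worker $i$. It *opens* the lock if some $c$ supported on $\{i:n_i>0\}$ satisfies
$$25\Big\langle u,\sum_ic_iv_i\Big\rangle^2>\Big\|\sum_ic_iv_i\Big\|^2+25s^2\sum_i\frac{c_i^2}{n_i}.\tag{8}$$
A superset of an opening set also opens the lock, and the empty set does not. We use two kinds of locks.

- The *set lock* of $A$ has $v_i=(m/|A|)u$ for $i\in A$, and $v_i=0$ otherwise. Opening it requires a draw in $A$. If $|A|\ge m/32$, it is $h$-bounded for every $h\ge1$, because $z\ge1$.
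- The *dual lock* of an $h$-admissible family $a$ with average $\bar a$ has $v_i=u+5(a_i-\bar a)$, where $u$ is orthogonal to all $a_i$. It is $h$-bounded. A vector $c$ satisfying (8) has nonzero sum. After rescaling that sum to one, (8) reads $25>1+25\operatorname{mse}(a)$. So an opening set provides weights with $\operatorname{mse}(a)<1$.

**The game.** Fix locks numbered $1,\dots,N$ and a sequence of operations. The *past* of a worker at a given time is the set of draws whose results could have reached it by then, including its own. The past of a draw is the past of its worker just before that draw.

Stages and levels are defined together, by induction on time.

- The *stage* of a draw is one plus the level of its worker just before the draw.
- The *level* of a worker is the largest $t\le N$ such that the stage-$t$ draws in its past open lock $t$. It is $0$ if there is no such $t$.

Pasts and levels can only increase along a time-respecting path. We also use the following fact.

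> (∗) If a worker has level at least $t\ge1$, then the stage-$t$ draws in its past open lock $t$.

Indeed, if its level is $\ell>t$, then its past contains a stage-$\ell$ draw, together with the past of that draw. The worker making that draw had level $\ell-1$, so (∗) follows by induction on $\ell$.

The *window* of locks $t+1,\dots,t'$ consists of the operations after the first time any worker has level at least $t$, up to the first time any worker has level at least $t'$. No draw of stage greater than $t$ precedes this window.

### B.2 Lemmas

**Lemma 2 (From locks to losses).** *Let $h\ge1$ and take $N$ locks that are $h$-bounded. Suppose that no sequence of duration at most $2T$ brings a worker to level $N$. Then, in some dimension, every algorithm with expected runtime at most $T$ has error at least $C^{-1}\min\{\epsilon,\sqrt{L\Delta/(hN)}\}$ on some instance.*

*Proof.* **Construction.** Write $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$. Embed each lock in $\mathbb R^d$ and apply an independent, uniformly random orthogonal map to it. Call the resulting vectors $u_t$ and $v_{t,i}$. Put
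$$\pi(w)=\frac{w}{\sqrt{1+\|w\|^2}},\qquad y_t=\langle u_t,\pi(x_t)\rangle,\qquad y_0=1.$$

Fix a nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $G(y)=\phi(6y-2)$ and $\psi(y)=\phi(12y-3)$. Thus $\psi$ rises from $0$ to $1$ on $[1/4,1/3]$, and $G$ does so on $[1/3,1/2]$. Define
$$f(x)=-\sum_{t=1}^NG(y_{t-1})(1+y_t)+\frac12\sum_{t=1}^N(\|x_t\|-1)_+^2,\qquad\gamma_t(x)=G(y_{t-1})\,\phi\Big(1-\sum_{l\ge t}\psi(y_l)^2\Big),$$
$$f_i(x;\xi)=f(x)-\sum_{t=1}^N\gamma_t(x)\,\langle v_{t,i}+5s\xi_t-u_t,\ \pi(x_t)\rangle .$$
A draw returns $\nabla f_i(x;\xi)$, where $\xi_1,\dots,\xi_N$ are fresh, independent, uniform unit vectors. The functions $f_i=\mathbb E_\xi f_i(\cdot\,;\xi)$ have average $f$.

**Regularity.** We have $f(0)-\inf f\le2N$. Each term of $f$ has a $C$-Lipschitz gradient and involves at most two consecutive blocks, so $f$ is $C$-smooth.

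At a given $x$, let $t^*$ be the largest $t\le N$ with $y_{t-1}>1/3$. For $t>t^*$, the first factor of $\gamma_t$ vanishes at $x$ with all its derivatives. For $t<t^*$, the second factor does, because $\psi(y_{t^*-1})=1$.

The sum $S=\sum_{l\ge t^*}\psi(y_l)^2$ has $\|\nabla S\|^2\le CS$ and a block-diagonal Hessian of norm at most $C$. Only $S<1$ matters, so the first two derivatives of $\gamma_{t^*}$ are bounded by $C$. Hence, for any vectors $b_t$, the gradient and Hessian of $\sum_t\gamma_t\langle b_t,\pi(x_t)\rangle$ at $x$ have norm at most $C\|b_{t^*}\|$.

It follows that Assumptions 1 to 4 hold with $C_1h$, $C_1s$ and $C_1z$ in place of $L$, $\sigma$ and $\zeta$, for a universal $C_1$.

**Large gradient.** We claim that $\|\nabla f(x)\|\ge1/C$ whenever $y_N<1/2$. Let $t$ be the first index with $y_t<1/2$. Write $x_t=re$ with $r\ge0$ and $\|e\|=1$, and put $\theta=\langle u_t,e\rangle$. Then
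$$\nabla_{x_t}f=-\alpha\Big(\frac{u_t-\theta e}{(1+r^2)^{1/2}}+\frac{\theta e}{(1+r^2)^{3/2}}\Big)+(r-1)_+e .$$
Here $\alpha=1+G'(y_t)(1+y_{t+1})$ if $t<N$, and $\alpha=1$ if $t=N$. So $1\le\alpha\le C_2$ for a universal $C_2$.

If $r\ge C_2+2$, the norm is at least $1$. For smaller $r$ there are two cases.

- If $r\le1$ or $\theta\le0$, there is no cancellation, and the norm is at least $(1+r^2)^{-3/2}$.
- Otherwise $y_t<1/2$ forces $0<\theta<1/\sqrt2$. The component orthogonal to $e$ then has norm at least $(2+2r^2)^{-1/2}$.

This proves the claim.

**Information available to a worker.** Fix a sequence of duration at most $2T$, and run the workers' rules with this sequence imposed. All levels and stages are then deterministic. For a stage-$t$ draw $q$ at worker $i$, let $w_q=v_{t,i}+5s\xi_t$, using the noise of that draw.

Define an *ideal run* in which a stage-$t$ draw is answered after replacing $G(y_l)$ and $\psi(y_l)$ by zero for all $l\ge t$. In this truncated function, the hidden vectors of block $t$ enter only through
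$$-G(y_{t-1})\big(1+\langle w_q,\pi(x_t)\rangle\big).$$
The hidden vectors of later blocks do not enter at all.

To a worker of level $\ell$, associate the $\sigma$-field $\mathcal H$ generated by the seed, the orthogonal maps and all noise vectors of blocks $1,\dots,\ell$, and the vectors $w_q$ of the stage-$(\ell+1)$ draws in its past. These fields increase along time-respecting paths. By induction, everything the worker has seen in the ideal run is $\mathcal H$-measurable. So is any point $x$ that it queries or would output.

For $l>\ell+1$, the vector $u_l$ is independent of $\mathcal H$, so $\mathbb Ey_l^2\le1/d$.

For $l=\ell+1$, let $E$ be the span of the vectors $w_q$ that generate $\mathcal H$. The joint law of $u_l$ and these vectors is orthogonally invariant and independent of the other generators. Given $\mathcal H$, the component of $u_l$ in $E^\perp$ is therefore spherically symmetric. Its inner product with $\pi(x_l)$ has second moment at most $1/(d-\dim E)$.

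The component of $u_l$ in $E$ has squared norm
$$\sup_\mu\frac{\langle u_l,\sum_q\mu_qw_q\rangle^2}{\|\sum_q\mu_qw_q\|^2}\ \longrightarrow\ \sup_\mu\frac{\langle u_l,\sum_ic_iv_{l,i}\rangle^2}{\|\sum_ic_iv_{l,i}\|^2+25s^2\sum_q\mu_q^2}$$
in probability as $d\to\infty$. Here $c_i$ is the sum of the $\mu_q$ over the draws at worker $i$, and $0/0=0$. For $s>0$, the convergence holds because the Gram matrix of the $w_q$ converges to a nonsingular matrix. For $s=0$, the two sides are equal. We have $\sum_q\mu_q^2\ge\sum_ic_i^2/n_i$, and these draws do not open lock $l$. The limit is thus at most $1/25$.

Consequently, with probability tending to one, every such point has $y_l<1/4$ for all $l>\ell$. The convergence is uniform over algorithms. On this event, each truncated function agrees with the true one near the query. The run with true answers then equals the ideal run, and every possible output has $y_N<1/4$.

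There are finitely many sequences of duration at most $2T$. Couple their runs by indexing the noise by worker and position in the sequence. For large $d$, the event above holds for all of these sequences at once with probability at least $3/4$.

The actual execution coincides with the imposed run for the sequence that the scheduler chooses. By Markov's inequality, that sequence has duration at most $2T$ with probability at least $1/2$. Hence $\|\nabla f(\hat x)\|\ge1/C$ with probability at least $1/4$. By averaging, the same holds for some fixed choice of the orthogonal maps.

**Scaling.** Set $F_i(x;\xi)=\beta\lambda f_i(x/\lambda;\xi)$, where
$$\beta=\min\Big\{\frac{\epsilon}{C_1},\sqrt{\frac{L\Delta}{2C_1hN}}\Big\},\qquad\lambda=\frac{C_1h\beta}{L}.$$
This is an instance with parameters $L,\Delta,\sigma,\zeta$, and its gradients are multiplied by $\beta$. ∎

**Lemma 3 (Dual certificate).** *For every root $o$ and every $h$, there is an $h$-admissible family $a$ such that every poll with root $o$ and duration less than $P_o(h)$ has $\operatorname{mse}(a)\ge1$.*

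*Proof.* The Gram matrices of $h$-admissible families form a compact convex set, on which each poll's mse is an affine function. Suppose that at every point of this set some poll of duration less than $P_o(h)$ has mse below $1$. By compactness, finitely many such polls suffice. By the minimax theorem, a mixture of them is $h$-accurate. This contradicts the definition of $P_o(h)$. ∎

Let $\delta(i,i')$ be the least duration of a sequence that carries a message from $i$ to $i'$. It satisfies the triangle inequality but need not be symmetric. Let $D>0$ be the least number such that, for some worker $o$, the set
$$A_0=\{i:\ \delta(o,i)\le D\text{ and }\delta(i,o)\le D\}$$
has more than $m/2$ elements. Fix this $o$ for the rest of the appendix. The next lemma is a region-growing argument in the style of [16].

**Lemma 4 (Two distant sets).** *There are sets $A$ and $B$, each of size at least $m/32$, with $\delta(i,i')\ge D/\Lambda$ for all $i\in A$ and $i'\in B$.*

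*Proof.* For each $i$, one of the sets $\{i':\delta(i,i')<D\}$ and $\{i':\delta(i',i)<D\}$ has at most $3m/4$ elements. Otherwise their intersection would contradict the minimality of $D$.

Start with $R$ equal to the set of all workers, and with $A'=B'=\varnothing$. While $|R|>7m/8$, pick $i\in R$. If the first of its two sets is small, put
$$X_l=\{i'\in R:\ \delta(i,i')\le lD/\Lambda\}.$$
Since $2^{\Lambda-1}>m$, some $l\in\{0,\dots,\Lambda-2\}$ has $|X_{l+1}|\le2|X_l|$. Add $X_l$ to $A'$ and delete $X_{l+1}$ from $R$. Every distance from $X_l$ to the new $R$ exceeds $D/\Lambda$. If instead the second set is small, do the same with reversed distances, and add $X_l$ to $B'$.

Each step deletes at most $3m/4$ workers, so at the end $|R|>m/8$. At least half of the deleted workers were added to $A'$ or $B'$, so $|A'|+|B'|\ge m/16$. One of the pairs $(A',R)$ and $(R,B')$ has the required properties. ∎

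An algorithm need not have a root, since many workers may open the same lock using different draws. The next lemma recovers a poll in spite of this.

**Lemma 5 (Extracting a poll).** *Let $a$ be given by Lemma 3 for $o$ and $h$. Consider $\Lambda+2$ consecutive locks: the set lock of $A_0$, then $\Lambda$ copies of the dual lock of $a$, then the set lock of $A_0$ again. Any completed window of these locks has duration at least $P_o(h)-(\Lambda+1)D$.*

*Proof.* Renumber the stages of these locks as $0,\dots,\Lambda+1$. By (∗), the window contains a draw $q^*$ of stage $\Lambda+1$ made by a worker of $A_0$. Consider only $q^*$ and the draws in its past. By (∗), these include draws of each of the stages $0,\dots,\Lambda+1$.

For a draw $q$ of stage at least $1$, let $I(q)$ be the set of workers in $A_0$ that made a stage-$0$ draw in the past of $q$. This set is nonempty by (∗). If $q'$ is in the past of $q$, then $I(q')\subseteq I(q)$.

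Let $\nu_t$ be the least value of $|I(q)|$ among the draws of stage $t$. Since $1\le\nu_t\le m<2^\Lambda$, some $t\in\{1,\dots,\Lambda\}$ has $\nu_{t+1}\le2\nu_t$. Choose a draw $q$ of stage $t+1$ with $|I(q)|=\nu_{t+1}$. Let $\mathcal D$ be the set of stage-$t$ draws in its past. Then $\mathcal D$ opens the dual lock, and $I(q')$ contains at least half of $I(q)$ for every $q'\in\mathcal D$.

The sets $I(q')$ of the draws of any one worker are nested. To meet all the sets $I(q')$ with $q'\in\mathcal D$, it is therefore enough to meet at most $m$ of them. A sample of $\Lambda$ independent uniform elements of $I(q)$ fails to do so with probability at most $m2^{-\Lambda}<1$. So some $Z\subseteq A_0$ with $|Z|\le\Lambda$ meets them all.

Now form a sequence in three parts:

1. Carry a message from $o$ to each worker of $Z$ in turn.
2. Execute the window.
3. Carry a message from the worker of $q^*$ to $o$.

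The first and third parts take time at most $(\Lambda+1)D$. Within the window, every draw in $\mathcal D$ is reachable from $Z$, and its result can reach the worker of $q^*$. So all of $\mathcal D$ is collected. Since $\mathcal D$ opens the dual lock, this sequence admits weights with $\operatorname{mse}(a)<1$. By Lemma 3, its duration is at least $P_o(h)$. ∎

### B.3 Proof of Theorem 2

**Case 1: $(\Lambda+1)D\le Q/2$.** By (2), some $h\in\{1,2,4,\dots,H\}$ has $P_o(h)\ge hQ$. Concatenate $\lceil5K_0/h\rceil$ copies of the group of locks in Lemma 5. Their windows are disjoint, and each lasts at least $hQ/2$. Reaching the last level therefore takes more than $2T_\epsilon$. Since $K_0\ge h$ by (6), the number $N$ of locks satisfies $hN\le6(\Lambda+2)K_0$.

**Case 2: $(\Lambda+1)D>Q/2$.** Take $h=1$ and the sets of Lemma 4. Concatenate $\lceil4\Lambda(\Lambda+1)K_0\rceil$ pairs, each consisting of the set lock of $A$ followed by the set lock of $B$. By (∗), the window of each pair contains a draw in $B$ whose past includes a draw in $A$ from the same window. That window lasts at least $D/\Lambda$. Again, reaching the last level takes more than $2T_\epsilon$.

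In both cases the locks are $h$-bounded and $hN\le C\Lambda^2K_0$. Lemma 2 with $T=T_\epsilon$ gives error at least $c_0\epsilon/\Lambda$. ∎

### B.4 Proof of Corollary 1

Each vector $\boldsymbol\tau$ of positive durations defines a NestPoll schedule. Let $b(\boldsymbol\tau)$ be its vector of expected execution counts. Theorems 1 and 2, applied with these durations, give
$$\langle\boldsymbol\tau,b(\boldsymbol\tau)\rangle\le T_\epsilon<\langle\boldsymbol\tau,b\rangle .$$

Let $\mathcal B$ be the convex hull of the vectors $b(\boldsymbol\tau)$, plus the nonnegative orthant. Then $\inf_{b'\in\mathcal B}\langle\boldsymbol\tau,b'\rangle\le\langle\boldsymbol\tau,b\rangle$ for every positive $\boldsymbol\tau$. Adding a vanishing multiple of $\mathbf 1$ extends this to nonnegative $\boldsymbol\tau$. By the separation theorem, $b$ lies in the closure of $\mathcal B$. Any mixture of the schedules keeps the error bound of Theorem 1. ∎

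## Appendix C: Proof of Proposition 1

A poll of duration at most $P$ that collects from at most $k$ workers has $P\ge\tau$. By Cauchy–Schwarz, it also satisfies
$$s^2\sum_i\frac{c_i^2}{n_i}\ge\frac{s^2}{\sum_in_i}\ge\frac{s^2\tau}{kP},\qquad\Big\|c-\frac{\mathbf 1}m\Big\|^2\ge\frac1k-\frac1m.\tag{9}$$
Taking $h=1$ and $k=m$ gives $Q\ge\tau\max\{1,s^2/m\}$ in all three systems.

**(a)** Some root has average round-trip distance at most $2\bar\delta$. Poll all workers within round-trip distance $8h\bar\delta$ of it, with equal weights and $1+\lfloor2s^2/m\rfloor$ draws each. At most a fraction $1/(4h)$ of the workers is missed. The two terms of (1) are then at most $1/4$ and $2/3$. The duration is at most $16h\bar\delta+\tau(1+2s^2/m)$, which gives the upper bound.

For the lower bound, take a minimizing root and $h=2^j$. Workers at round-trip distance greater than $hQ$ are never collected by $\Pi_j$. Give them a common vector of norm $h$, and give the others zero. Accuracy shows that they form at most a fraction $1/h$ of the workers. For $h=H$ there are none. Summing over $j$ bounds the average round-trip distance by $(2\Lambda+1)Q$. By the triangle inequality, that average is at least $\bar\delta$.

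**(b)** From the center, poll a uniformly random set of
$$k=\min\{m,\ \lceil2\min(h,z)^2+s\sqrt\tau\,\rceil\}$$
workers, with equal weights and $1+\lfloor2s^2/k\rfloor$ draws each. Each term of (1) has expectation at most $1/2$, and the duration is at most $2k+\tau(1+2s^2/k)$. Dividing by $h$ gives the upper bound.

For the lower bound, a poll of duration at most $P$ collects from at most $\lfloor P\rfloor+1$ workers. Taking orthogonal vectors $a_i$ of norm $\min(h,z)$ in (9) gives
$$\frac1{\lfloor P_o(h)\rfloor+1}\le\frac1{\min(h,z)^2}+\frac1m .$$
In particular, $P_o(h)\ge1$ for $h\ge2$, so $Q\ge1/2$. Put $w=\min\{z,\sqrt m\}$, and let $h$ be the power of two in $[w,2w)$. Then $P_o(h)\ge w^2/4$, so $Q\ge w/8$. Finally, the first bound in (9) at $h=1$ gives $Q(Q+1)\ge s^2\tau$, so $3Q\ge s\sqrt\tau$.

**(c)** Given a decomposition, color each leaf by the matching that contains its edge. Each color has at most $r$ leaves. Give the leaves of color $l$ the vector $he_l$, where the $e_l$ are orthonormal, and give the hubs zero.

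A poll of duration at most $r/4$ collects leaves of at most $r/4+1\le r/2$ colors. The remaining colors number at most $2r$ and contain at least $r^2/2$ leaves. Hence
$$\operatorname{mse}(a)\ge\frac{h^2(r^2/2)^2}{2r\,m^2}\ge\frac{h^2}{32r}.$$
For the power of two $h\in(\sqrt{32r},2\sqrt{32r}\,]$, this shows $P_o(h)>r/4$ for every root. So $Q\ge\sqrt r/48$.

For the upper bound, cover the tree of hubs by three matchings. Index the hubs, and the leaves of each hub, by $\mathbb Z_r$. Give leaf $l$ of hub $i$ the first color $l$ and the second color $i+l$. Each of the $2r$ color classes defines a matching, and the leaves correspond bijectively to pairs of colors.

For $h=2^j$, sample $h$ first colors and $h$ second colors, uniformly and independently. Let $\alpha$ and $\beta$ be their empirical distributions, and let $\upsilon$ be the uniform distribution on $\mathbb Z_r$. From the top hub, poll all hubs and all leaves that have a sampled color. This takes time $O(h+\log r)$.

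Give each hub the weight $1/m$, and give the leaves the weights
$$\frac{r^2}{m}\,(\alpha\otimes\upsilon+\upsilon\otimes\beta-\alpha\otimes\beta).$$
The weights sum to one and vanish on leaves that were not polled. On the leaves, their difference from $1/m$ is $-\frac{r^2}m(\alpha-\upsilon)\otimes(\beta-\upsilon)$. The two factors are independent, and each has second-moment matrix at most $I/(hr)$. Therefore, for every $h$-admissible $a$,
$$\mathbb E\operatorname{mse}(a)\le\frac1{h^2r^2}\sum_{\text{leaves }i}\|a_i\|^2\le1 .$$
It follows that $Q=O(\log m)$. ∎
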